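# THE JOINT LIMIT LAW OF LOCAL M-ESTIMATORS ON SEMIALGEBRAIC SETS

Claude

*Autonomous unpublished manuscript*

**Abstract.** At a singular point of the parameter set, local M-estimators need not be asymptotically equivalent. We ask how many there are and where they lie. Suppose that the parameter set is closed and semialgebraic, the criterion is smooth with a positive definite limiting Hessian, and the normalized score has an absolutely continuous limit law. We prove that all local minimizers in a small fixed neighborhood of the true value, rescaled by $\sqrt n$, converge jointly to a finite point process. The limit is given by finitely many cones and a multiplicity function. These depend only on the parameter set and the true value, but are not determined by the tangent cone. For i.i.d. samples, under moment conditions, we also approximate the law of the number of local minimizers within distance $O(n^{-1/2})$ of the true value. The error is $O(n^{-1/2})$, uniformly over semialgebraic sets of bounded complexity.

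*Key words and phrases.* Constrained M-estimation, local maxima of the likelihood, semialgebraic sets, tangent cones, point processes, Berry–Esseen bound.

## 1. Introduction

Suppose that a parameter is estimated by minimizing a random function $F_n$ over a closed set $S\subset\mathbb R^d$, and that its true value $\theta_0$ is a boundary or singular point of $S$. The limit theory of *global* minimizers is governed by the tangent cone of $S$ at $\theta_0$ [Chernoff (1954), Geyer (1994)]. Drton (2009) showed that this theory applies at every point of a semialgebraic set.

*Local* minimizers, which are what numerical routines return, are more delicate. Shapiro (2000) constructed a Clarke regular set on which there are infinitely many of them with positive probability. He then proved that near convexity of $S$ makes $\sqrt n$-consistent local minimizers asymptotically equivalent, and that prox-regularity makes strongly consistent ones eventually equal. Under these conditions there is essentially one local M-estimator.

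We ask what happens when there are several. Does the *set of all* local M-estimators have a limit law, and what replaces the tangent cone in describing it?

Theorem 3.1 answers this for every closed semialgebraic $S$, when the criterion is smooth and nondegenerate. The limit consists of the local minimizers of the usual random quadratic function on certain cones $C_0,\dots,C_d$, each counted with a multiplicity. Some of these cones may be invisible in the tangent cone. For example, in the normal model of Example 2.1, which excludes Simpson's paradox, the tangent cone is the whole space. Yet with probability tending to one the likelihood has exactly two local maxima near $\theta_0$, and their limit laws differ. Theorem 3.2 gives a finite sample approximation whose constant involves no curvature or regularity modulus of $S$.

We know of no earlier general limit theorem for nonequivalent local M-estimators at a singular point. Mei, Bai and Montanari (2018) and Chen (2023) match empirical critical points one to one with nondegenerate population ones. Here a single population minimizer splits into a random number of empirical ones.

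Several geometric ideas that we use have precedents.

- Drusvyatskiy, Ioffe and Lewis (2016) proved that a *fixed* semialgebraic problem, under a generic linear perturbation, has finitely many critical points, each stable and lying on an active manifold. Propositions 2.1 and 2.2 are versions of their results and of those of Drusvyatskiy and Lewis (2014). Our problems degenerate as $n\to\infty$, so we need uniform stability. We obtain it by volume estimates in the style of Yomdin and Comte (2004).
- Our cones are real analogues of the exceptional cones of Lê and Teissier (1988). See O'Shea and Wilson (2004) for real surfaces, and Kashiwara and Schapira (1990) for the general theory of limits of normal bundles.
- The closest relative of our formula (2.6) is due to Maxim, Rodriguez and Wang (2020). They express limits of complex critical points as a sum over strata with constant multiplicities. We count only real local minima, and our multiplicities vary with the normal direction.

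We use the following notation. The open ball of radius $R$ about the origin is $B_R$. The contingent cone to a set $A$ at $x$ is $T_A(x)$, and its polar is $N_A(x)$. We put
$$\mathcal N(A):=\{(x,v):x\in A,\ v\in N_A(x)\}.$$
For a manifold this is the normal bundle. A point $x\in A$ is *stationary* for $f$ if $-\nabla f(x)\in N_A(x)$. The set of local minimizers of $f$ on $A$ is $\operatorname{Loc}(f,A)$.

We write $[A]:=\sum_{a\in A}\delta_a$. The distance between two finite sums of unit masses is the smallest $\varepsilon$ such that the masses can be matched one to one within distance $\varepsilon$. It is infinite if the total masses differ. Convergence in distribution is denoted by $\Rightarrow$, and probabilities are outer probabilities where necessary.

A set is *semialgebraic of complexity at most $b$* if it is a Boolean combination of at most $b$ polynomial inequalities of degree at most $b$. Besides curve selection and elementary dimension theory [Bochnak, Coste and Roy (1998)], we use three known facts.

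**(S1)** Sets defined from semialgebraic sets by first-order formulas are semialgebraic. Finitely many semialgebraic subsets of $\mathbb R^k\times\mathbb R^l$ can be split simultaneously into analytic cells, arranged in cylinders over cells of $\mathbb R^k$. In particular, over each open cell of the base, a set of dimension at most $k$ is a disjoint union of finitely many analytic graphs. The number and complexity of the resulting sets are bounded in terms of the formula, the dimensions and the complexity of the data. The frontier $\bar A\setminus A$ of a nonempty semialgebraic set has smaller dimension than $A$.

**(S2)** If $A\subset\mathbb R^d$ has dimension less than $d$ and complexity at most $b$, then its $s$-neighborhood meets every unit cube in volume at most $c(d,b)s$ [Wongkew (1993), Yomdin and Comte (2004)].

**(S3)** Let $\Gamma\subset(0,1)\times\mathbb R^d\times\mathbb R^l$ be semialgebraic of dimension at most $d+1$. Every $y_0\in\mathbb R^d$ outside a semialgebraic set of dimension less than $d$ has a neighborhood $U$ with the following property. For some $\tau>0$ and some integer $\mu\ge1$, the part of $\Gamma$ over $(0,\tau)\times U$ is a disjoint union of finitely many analytic graphs $\gamma_j(t,y)$. For each $j$, either $\|\gamma_j(t,y)\|\to\infty$ uniformly on $U$ as $t\downarrow0$, or $\gamma_j(s^\mu,y)$ extends analytically across $s=0$. This is (S1) combined with the Puiseux theorem with parameters [Pawłucki (1984)].

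## 2. Hidden cones and multiplicities

Suppose first that the criterion is exactly quadratic, as it is for a normal mean with known covariance. Translate $\theta_0$ to the origin, and put $t=n^{-1/2}$ and $S_t:=S/t$. In the variable $h=\theta/t$ the estimation problem becomes
$$\min_{h\in S_t}\ q_z(h),\qquad q_z(h):=\tfrac12\langle h,Hh\rangle-\langle z,h\rangle, \tag{2.1}$$
where $H$ is symmetric and $z$ is the normalized score. In this section $S$ is closed and semialgebraic. For global minimizers one can replace $S_t$ in the limit by $T:=T_S(0)$. For local minimizers one cannot.

**EXAMPLE 2.1.** Let $x=(\rho_{12},\rho_{13},\rho_{23})$ be the correlations of a centered trivariate normal vector with unit variances. The partial correlation of the first two variables given the third has the sign of $x_1-x_2x_3$. The hypothesis that conditioning does not reverse the sign of their association is therefore
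$$S^+:=\{x:x_1(x_1-x_2x_3)\ge0\}. \tag{2.2}$$
At the origin the Fisher information is $I_3$ and $T=\mathbb R^3$. However, $S_t^+$ is $\mathbb R^3$ with a thin slit removed, between the walls $x_1=0$ and $x_1=tx_2x_3$. The slit disappears in the limit, while its far wall, as seen from $z$, carries a local minimizer of (2.1). We compute the limit exactly in Example 2.2.

We first study a fixed set, with estimates that depend only on its complexity.

**DEFINITION 2.1.** A point $(x,v)\in\mathcal N(A)$ is *ordinary* if there is a $C^2$ manifold $M\subset A$ through $x$ such that:

(a) $\mathcal N(A)$ and $\mathcal N(M)$ coincide near $(x,v)$;

(b) every $C^1$ function $f$ with $\nabla f(x)=-v$ that has a local minimum at $x$ on $M$ also has one on $A$.

**PROPOSITION 2.1.** *The set $\mathcal N(S)$ has dimension at most $d$. Its nonordinary points lie in a semialgebraic set $\Delta$ of dimension less than $d$, whose complexity is bounded in terms of $d$ and the complexity of $S$.*

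**PROOF.** Partition $S$ into semialgebraic analytic manifolds $M_i$. The bundles $\mathcal N(M_i)$ are disjoint, have dimension $d$ and cover $\mathcal N(S)$. Let $\Delta$ be the union of the frontiers of all the sets $\mathcal N(M_i)\cap\mathcal N(S)$ and $\mathcal N(M_i)\setminus\mathcal N(S)$. A point $(x,v)\in\mathcal N(S)\setminus\Delta$ with $x\in M_i$ lies in the closure of only one of these sets. This gives (a) with $M=M_i$.

Suppose that (b) fails, so that $f(y_k)<f(x)$ for some $y_k\to x$ in $S$. Fix $\eta>0$. Since $v\in N_S(x)$, there is a closed ball $B$ about $x$ such that $f(y)\ge f(x)-\eta\|y-x\|$ on $S\cap B$. Let $w_k$ minimize $f+2\eta\|\cdot-y_k\|$ on $S\cap B$. For large $k$,
$$f(w_k)+2\eta\|w_k-y_k\|\le f(y_k)<f(x)\le f(w_k)+\eta\|w_k-x\|.$$
Hence $\|w_k-y_k\|<\|y_k-x\|$, and so $w_k\to x$. Also $f(w_k)<f(x)$, so eventually $w_k$ lies in some $M_j$ with $j\ne i$. By minimality, the component of $\nabla f(w_k)$ tangent to $M_j$ has norm at most $2\eta$. Since $\eta$ is arbitrary, $(x,v)$ lies in the closure of $\bigcup_{j\ne i}\mathcal N(M_j)$, a contradiction. □

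A *branch* of a set $A$ is a $C^1$ map $g$, defined on an open subset of $\mathbb R^d$, such that $(g(z),z-Hg(z))\in\mathcal N(A)$. Thus $g(z)$ is stationary for $q_z$. We call the branch ordinary if all these points are ordinary. Derivatives of a map into $A$ are orthogonal to the normals of $A$, so every branch satisfies
$$\nabla_z\big[q_z(g(z))\big]=-g(z). \tag{2.3}$$

**PROPOSITION 2.2.** *Let $g$ be an ordinary branch of $A$. Put $h=g(z)$ and $G=Dg(z)$, and let $M$ be as in Definition 2.1.*

(i) *$G$ is symmetric and its range is $T_M(h)$.*

(ii) *Let $f$ be $C^2$, with $\nabla f(h)=Hh-z$ and $\|\nabla^2f(h)-H\|\,\|G\|<1$. Then $h\in\operatorname{Loc}(f,A)$ if and only if $G\succeq0$.*

**PROOF.** Symmetry follows from (2.3). Near $z$, the map $y\mapsto(g(y),y-Hg(y))$ is an immersion into the $d$-dimensional manifold $\mathcal N(M)$, hence a local diffeomorphism. This proves (i).

Let $(x(s),v(s))$ be a $C^1$ curve in $\mathcal N(M)$ starting at $(h,-\nabla f(h))$. Then
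$$\frac{d}{ds}f(x(s))=\langle\nabla f(x(s))+v(s),\dot x(s)\rangle .$$
So the Hessian of $f|_M$ at $h$ takes the value $\langle\nabla^2f(h)\dot x(0)+\dot v(0),\dot x(0)\rangle$ on $\dot x(0)$. Use the curve given by the branch at $z+su$, and put $B=\nabla^2f(h)-H$. The value on $Gu$ is
$$\langle u,Gu\rangle+\langle BGu,Gu\rangle .$$
The first term is the quadratic form of the inverse of $G|_{T_M(h)}$, evaluated at $Gu$. The eigenvalues of this inverse exceed $\|B\|$ in modulus. Hence the Hessian is nonsingular, and it is positive definite exactly when $G\succeq0$. Property (b) completes the proof. □

By property (a), $\dim M$ is locally constant on the set of ordinary points. Symmetric matrices of constant rank cannot change signature along a continuous path. We therefore have the following principle.

(∗) *If an ordinary point and the corresponding matrix $G$ vary continuously along a path, then $G\succeq0$ holds everywhere on the path or nowhere.*

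**PROPOSITION 2.3.** *Let $R\ge1$. Let $S$ and $A_1,\dots,A_l\subset B_R$ have complexity at most $b$, with $l\le b$. There are a constant $c=c(d,b)$ and a semialgebraic family of sets $E_s\subset\mathbb R^d$, $s>0$, of complexity at most $c$, with the following properties.*

(i) *$\operatorname{vol}(E_s\cap Q)\le cRs$ for every unit cube $Q$.*

(ii) *Let $z\notin E_s$, and let $r$ be a $C^2$ function with $\|\nabla r\|\le\varepsilon$ and $\|\nabla^2r\|\le\varepsilon$ on $B_R$, where $\varepsilon<s$. Then $\operatorname{Loc}(q_z,S)\cap B_R$ and $\operatorname{Loc}(q_z+r,S)\cap B_R$ have at most $c$ points. There is a bijection between them that moves each point by at most $\varepsilon/s$ and preserves membership in every $A_i$.*

**PROOF.** The set
$$\Gamma:=\{(z,h):h\in B_R,\ (h,z-Hh)\in\mathcal N(S)\}$$
has dimension at most $d$. Apply (S1) to $\Gamma$, to the sets $\mathbb R^d\times A_i$ and to $\{(z,h):(h,z-Hh)\in\Delta\}$. Over each open cell of the base, $\Gamma$ consists of disjoint graphs of branches $g_j$. They are ordinary because $\dim\Delta<d$. Each takes all or none of its values in $A_i$.

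Let $W_s$ consist of the points outside the open cells, together with those at which $\|Dg_j\|>1/s$ for some $j$. Let $E_s$ be the open $s$-neighborhood of $W_s$.

On a line parallel to a coordinate axis, each component of $g_j$ has a bounded number of intervals of monotonicity and is bounded by $R$. Fubini's theorem gives $\int_Q\sum_j\|Dg_j\|\le cR$. Hence $\operatorname{vol}(W_s\cap Q)\le cRs$. Applying (S2) to the boundary of $W_s$ gives (i).

If $z\notin E_s$, the closed ball of radius $\varepsilon$ about $z$ lies in one open cell, and $\|Dg_j\|\le1/s$ on it. A point $h\in B_R$ is stationary for $q_z+r$ exactly when $(z-\nabla r(h),h)\in\Gamma$. This means that, for some $j$,
$$h=g_j(y),\qquad y=z-\nabla r(g_j(y)).$$
The right side of the second equation maps the ball into itself with Lipschitz constant at most $\varepsilon/s<1$. So each $j$ gives exactly one solution $y_j$, and $\|g_j(y_j)-g_j(z)\|\le\varepsilon/s$. The points $g_j(y_j)$ are distinct, because $h$ determines $y$ and the graphs are disjoint.

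By Proposition 2.2, $g_j(y_j)$ locally minimizes $q_z+r$ exactly when $Dg_j(y_j)\succeq0$. Likewise $g_j(z)$ locally minimizes $q_z$ exactly when $Dg_j(z)\succeq0$. These conditions are equivalent by (∗). □

Now let $0\in S$ and $t\downarrow0$. We take the limit of the sets together with their normals:
$$\Lambda:=\limsup_{t\downarrow0}\mathcal N(S_t),\qquad \Lambda(h):=\{v:(h,v)\in\Lambda\}. \tag{2.4}$$
The set $\{0\}\times\Lambda$ lies in the frontier of
$$\mathcal L:=\{(t,p):0<t<1,\ p\in\mathcal N(S_t)\},$$
so $\dim\Lambda\le d$. Moreover, $\Lambda$ is invariant under separate positive scalings of $h$ and $v$. The sets
$$K_k:=\{h\in T:\dim\Lambda(h)=d-k\},\qquad 0\le k\le d,$$
are therefore semialgebraic cones, in the sense of being invariant under positive scalings. They partition $T$, and $\dim K_k\le k$.

**DEFINITION 2.2.** The cone $C_k$ is the set of points of $K_k$ near which $K_k$ is a $C^2$ manifold of dimension $k$. It may be empty. The *multiplicity* of a pair $(h,v)$ is
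$$m(h,v):=\lim_{\sigma\downarrow0}\ \lim_{\varepsilon\downarrow0}\ \lim_{t\downarrow0}\ \#\Big\{x\in\operatorname{Loc}\big(\|\cdot-h-\sigma v\|^2,S_t\big):\|x-h\|<\varepsilon\Big\}. \tag{2.5}$$

By (S1), the count in (2.5) takes finitely many values, possibly including $\infty$, each on a semialgebraic set. Hence the limits exist and $m$ is semialgebraic. It vanishes off $\Lambda$ and is invariant under positive scalings of $h$ and $v$. Neither $C_k$ nor $m$ involves $H$.

Our candidate for the limit is
$$\Xi_H(z):=\sum_{k=0}^d\ \sum_{h\in\operatorname{Loc}(q_z,C_k)}m(h,z-Hh)\,\delta_h . \tag{2.6}$$

**PROPOSITION 2.4.** *Outside a semialgebraic set $\Lambda_0$ of dimension less than $d$, every $p=(h,v)\in\Lambda$ has the following properties.*

(i) *$h\in C_k$ for some $k$, and $\Lambda$ coincides with $\mathcal N(C_k)$ near $p$.*

(ii) *In a fixed neighborhood of $p$, and for small $t$, the set $\mathcal N(S_t)$ consists of ordinary points and is a disjoint union of a fixed finite number of sheets. The sheets have parametrizations $\gamma_j(t,\cdot)$ that converge in $C^1$, as $t\downarrow0$, to a common parametrization of $\Lambda$ near $p$.*

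**PROOF.** Remove from $\Lambda$ the following sets, each of dimension less than $d$:

- the points where $\Lambda$ is not a $C^1$ manifold of dimension $d$;
- the points lying over some $K_k\setminus C_k$;
- the frontiers of the sets $\Lambda\cap(K_k\times\mathbb R^d)$;
- the limits, as $t\downarrow0$, of points $(h,v)$ with $(th,v)\in\Delta$.

The last set is small because the corresponding triples $(t,h,v)$ form a set of dimension at most $d$. Next, for each coordinate projection $\pi:\mathbb R^{2d}\to\mathbb R^d$, apply (S3) to $\mathcal L$ with $y=\pi(p)$. Remove the points $p$ at which $\pi|_\Lambda$ is a local diffeomorphism and $\pi(p)$ is exceptional. These also form a set of dimension less than $d$.

At a remaining point $p$, choose $\pi$ so that $\pi|_\Lambda$ is a local diffeomorphism. Regard the graphs supplied by (S3) as sections of $\pi$, and keep those with $\gamma_j(0,\pi(p))=p$. The others avoid a neighborhood of $p$ for small $t$, so at least one is kept. Each retained $\gamma_j(0,\cdot)$ is a continuous section through $p$ with values in $\Lambda$, and so equals the local inverse of $\pi|_\Lambda$. Ordinariness is preserved by rescaling, and (ii) follows.

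Near $p$, the set $\Lambda$ lies over a single $C_k$. The form $\langle v,dh\rangle$ vanishes on each sheet. By $C^1$ convergence it vanishes on $\Lambda$ near $p$. There the projection $\Lambda\to C_k$ has rank $k$ on a dense set. Otherwise it would have constant smaller rank on an open set, and some fiber would have dimension greater than $d-k$. Thus $v\perp T_{C_k}(h)$ on a dense set, and by continuity $\Lambda\subset\mathcal N(C_k)$ near $p$. Both are manifolds of dimension $d$, which proves (i). □

**PROPOSITION 2.5.** *Let $H$ be positive definite. For almost every $z$, the measure $\Xi_H(z)$ is finite, $\Xi_H$ is continuous at $z$, and*
$$\big[\operatorname{Loc}(q_z,S_t)\cap B_R\big]\longrightarrow\Xi_H(z)\quad\text{as }t\downarrow0,\quad\text{for every }R>\|H^{-1}\|\,\|z\|. \tag{2.7}$$

**PROOF.** Put $\pi_H(h,v):=Hh+v$. We exclude $z\in\pi_H(\Lambda_0)$ and the critical values of $\pi_H$ on the manifolds $\mathcal N(C_k)$. These form a null set.

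For any other $z$, the set $\Lambda\cap\pi_H^{-1}(z)$ is discrete and semialgebraic, hence finite. Its points satisfy $\langle v,h\rangle=0$, because each $C_k$ is a cone. Thus $\langle h,Hh\rangle=\langle z,h\rangle$ and $h\in B_R$. Every limit of bounded stationary points of (2.1), and every atom of $\Xi_H(z)$, comes from one of these points.

Fix such a point $p=(h,v)$, with $h\in C_k$. We must show that, for small $t$, the number of local minimizers near $h$ is $m(h,v)$ if $h\in\operatorname{Loc}(q_z,C_k)$, and is zero otherwise. We do so by varying the matrix while keeping $p$ fixed. For positive definite $J$, put
$$f_J(x):=\tfrac12\langle x-h,J(x-h)\rangle-\langle v,x\rangle .$$
Up to a constant, this is the function in (2.1) with matrix $J$ and score $\pi_J(p)$. In particular, $f_H$ and $q_z$ differ by a constant.

The Hessian of $f_J|_{C_k}$ at $h$ is the restriction of $J$ to $T_{C_k}(h)$, plus a curvature term independent of $J$. It is nonsingular exactly when $\pi_J|_{\mathcal N(C_k)}$ is a local diffeomorphism at $p$. Call such a matrix $J$ admissible. By the choice of $z$, the matrix $H$ is admissible.

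For admissible $J$, apply the inverse function theorem to $\pi_J\circ\gamma_j(t,\cdot)$. For small $t$, each sheet contains exactly one point $p_{j,t}(J)$ near $p$ with image $\pi_J(p)$. The first components of these points are distinct, and they are all the stationary points of $f_J$ on $S_t$ near $h$. Each lies on an ordinary branch, for the matrix $J$, with derivative $G_{j,t}(J)$. As $t\downarrow0$,
$$p_{j,t}(J)\to p,\qquad G_{j,t}(J)\to G(J),$$
where $G(J)$ is the derivative of the branch of $C_k$ through $p$. These assertions hold uniformly on compact sets of admissible matrices, and $p_{j,t}$ and $G_{j,t}$ are continuous in $J$ there. By Proposition 2.2, the number of local minimizers of $f_J$ on $S_t$ near $h$ is
$$\nu_t(J):=\#\{j:G_{j,t}(J)\succeq0\}.$$

If $h\notin\operatorname{Loc}(q_z,C_k)$, Proposition 2.2 applied to $C_k$ shows that $G(H)$ has a negative eigenvalue. Hence $\nu_t(H)=0$ for small $t$.

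If $h\in\operatorname{Loc}(q_z,C_k)$, the Hessian of $f_J|_{C_k}$ is positive definite for $J=H$. It is also positive definite for $J=\sigma^{-1}I$ with $\sigma$ small, and therefore on the segment joining these matrices. The segment is thus admissible, and (∗) gives $\nu_t(H)=\nu_t(\sigma^{-1}I)$ for small $t$. Now $f_{\sigma^{-1}I}$ equals $\|\cdot-h-\sigma v\|^2/(2\sigma)$ plus a constant. Taking $\sigma$ and then $t$ small, we obtain $\nu_t(H)=m(h,v)$ from (2.5).

This proves finiteness and (2.7). Continuity almost everywhere follows by applying (S1) to the finitely many sets $\{(z,h):\Xi_H(z)(\{h\})=i\}$, $i\ne0$, each of dimension at most $d$. □

One atom of $\Xi_H(z)$ minimizes $q_z$ globally on $T$. Indeed, the global minimizers of (2.1) are bounded, and every $w\in T$ is a limit of points of sets $S_t$. So by (2.7) some atom has value at most $q_z(w)$. The other atoms, and the multiplicities, carry information that $T$ does not.

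**EXAMPLE 2.2.** Define $S^0$ and $S^-$ by replacing "$\ge$" in (2.2) with "$=$" and "$\le$". In all three rescaled sets, every nonzero normal is normal to one of the two walls. The walls converge in $C^2$ on bounded sets to the plane $\Pi=\{x_1=0\}$. Hence $C_2=\Pi$. For $S^+$ we also have $C_3=\mathbb R^3\setminus\Pi$, with multiplicity one. The other cones are empty.

Take $h\in\Pi$ with $h_2h_3\ne0$, and $v\perp\Pi$ with $v\neq0$. Near $h$ the walls are disjoint, and each has exactly one point locally nearest to $h+\sigma v$. For $S^0$ both points count. For $S^\pm$ only the one whose outward normal is on the side of $v$ counts. Writing $\bar z=(0,z_2,z_3)$, we obtain, almost everywhere,
$$\Xi_I(z)=\begin{cases}\delta_z+\delta_{\bar z}&\text{for }S^+,\\ 2\delta_{\bar z}&\text{for }S^0,\\ \delta_{\bar z}&\text{for }S^-.\end{cases} \tag{2.8}$$

**EXAMPLE 2.3.** The multiplicity can depend on the normal direction. Let $S$ be the surface
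$$x_3=\frac{x_1x_2^4}{x_1^2+x_2^4},$$
completed by the origin. Since $|x_3|\le x_2^2/2$, it has the tangent plane $x_3=0$ there. Put $\varphi(s)=s/(1+s^2)$. For $x_2\neq0$, the set $S_t$ is given by
$$x_1=tx_2^2s,\qquad x_3=tx_2^2\varphi(s).$$
Its slopes in the directions $x_1$ and $x_2$ are $\varphi'(s)\in[-1/8,1]$ and $O(t)$. Thus $C_1$ is the $x_2$-axis, and $C_2$ is the rest of the tangent plane, with multiplicity one.

Take $h=(0,h_2,0)\ne0$ and $v=(v_1,0,v_3)$, with $a:=-v_1/v_3\notin\{-1/8,0,1\}$. Stationary points near $h$ have $\varphi'(s)$ close to $a$, hence bounded $s$. In the coordinates $(s,x_2)$, the function $f_{\sigma^{-1}I}$ is
$$\frac{(x_2-h_2)^2}{2\sigma}-tx_2^2\big(v_1s+v_3\varphi(s)\big)+O(t^2),$$
with the remainder estimate valid in $C^2$. Divide the stationarity equation in $s$ by $t$ and apply the implicit function theorem. It follows that $m(h,v)$ is the number of local maxima of $v_1s+v_3\varphi(s)$. This is one for $0<a<1$, two for $-1/8<a<0$, and zero otherwise.

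For $Z\sim N(0,I_3)$ the ratio $-Z_1/Z_3$ is standard Cauchy. So $\Xi_I(Z)$ has total mass two with probability $1/4$, three with probability $\pi^{-1}\arctan(1/8)$, and one otherwise.

In fact any closed semialgebraic cone $K$ with empty interior can be hidden. The set $S=K\cup\{x:\operatorname{dist}(x,K)\ge\|x\|^2\}$ has $T=\mathbb R^d$, yet every nonzero local minimizer on $K$ is a local minimizer on each $S_t$.

We end the section by locating the earlier regularity conditions within (2.6). Recall from Shapiro (2000) that near convexity at $0$ implies
$$\langle v,x'-x\rangle\le o(1)\|v\|\,\|x'-x\|\quad\text{for }v\in N_S(x),\text{ as }x,x'\to0\text{ in }S. \tag{2.9}$$

**CONDITION (C).** For each $k$, $m(h,v)=0$ at almost every $(h,v)\in\mathcal N(C_k)$ with $v\notin N_S(0)$.

**PROPOSITION 2.6.** (i) *Condition* (C) *holds if and only if, for every positive definite $H$, the measure $\Xi_H(z)$ is supported on one point for almost every $z$.*

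(ii) *If $S$ is nearly convex at $0$, then for every positive definite $H$ the measure $\Xi_H(z)$ has total mass one for almost every $z$.*

**PROOF.** (i) Assume (C). For almost every $z$, any two atoms $h,h'\in T$ have normals $v=z-Hh$ and $v'=z-Hh'$ in $N_S(0)$, with $\langle v,h\rangle=\langle v',h'\rangle=0$. Therefore
$$\langle h-h',H(h-h')\rangle=\langle v',h\rangle+\langle v,h'\rangle\le0,$$
and $h=h'$.

If (C) fails, then by semialgebraicity $m>0$ and $v\notin N_S(0)$ on a nonempty open subset of some $\mathcal N(C_k)$. Take $(h,v)$ there and $w\in T$ with $\langle v,w\rangle>0$. Then $u=w-h$ satisfies $\langle v,u\rangle>0$. Let $P$ be the projection onto $v^\perp$ along $u$, and put
$$H=\lambda P^\top P+\lambda^{-1}I,\qquad z=Hh+v.$$
For large $\lambda$, the point $h$ is a nondegenerate local minimizer of $q_z$ on $C_k$, while
$$q_z(w)-q_z(h)=-\langle v,u\rangle+\|u\|^2/(2\lambda)<0.$$
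By the implicit function theorem, for every nearby score there is an atom that does not minimize the objective on $T$. For almost all such scores another atom does.

(ii) For each integer $R$, apply (S3) to the triples $(t,z,h)$ such that $h\in B_R$ is stationary for (2.1). It suffices to show that there cannot be two graphs $g_1,g_2$ over the same set $(0,\tau)\times U$.

Suppose that there are, and put $\psi:=q_z(g_2)-q_z(g_1)$. By (2.3), $\nabla_z\psi=g_1-g_2\ne0$. Since $\psi$ is analytic in $(t^{1/\mu},z)$, it has an expansion $t^a(\psi_0(z)+o(1))$ with $\psi_0\not\equiv0$, which can be differentiated in $z$. At a point with $\psi_0(z)\ne0$ we get $\|g_1-g_2\|=O(|\psi|)$.

On the other hand, convexity of $q_z$ and (2.9) give
$$\psi\ge-\langle z-Hg_1,g_2-g_1\rangle\ge-o(1)\|g_1-g_2\|.$$
The same bound holds for $-\psi$. Hence $|\psi|=o(\|g_1-g_2\|)$, a contradiction. □

Clarke regularity at $0$ gives $\Lambda\subset T\times N_S(0)$ [Rockafellar and Wets (1998), Corollary 6.29], and so implies (C). In that case the first step of the proof parallels Spingarn's (1981) observation that regularity and semismoothness imply submonotonicity.

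Condition (C) is strictly weaker. The set $\{x_1^2+x_2^2\ge x_3^4\}$ is not Clarke regular at $0$, and its nonzero limiting normals lie over the $x_3$-axis $C_1$. For $(h,v)\in\mathcal N(C_1)$ with $h,v\ne0$, a stationary point near $h$ is the farthest point from $h+\sigma v$ on its horizontal boundary circle. Hence $m(h,v)=0$.

## 3. Asymptotics of the set of local minimizers

We now pass to a general criterion $F_n$, which need not be semialgebraic. The cones and multiplicities below are those of $S-\theta_0$.

The difficulty is that distinct local minimizers of (2.1) may merge, and their basins may become arbitrarily shallow, as $t\downarrow0$. This can happen much faster than the error of the quadratic approximation tends to zero. Proposition 2.3 overcomes this, because all the sets $S_t$ have the same complexity.

**THEOREM 3.1.** *Suppose that:*

(i) *$S$ is closed and semialgebraic, and $\theta_0\in S$.*

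(ii) *On a neighborhood $V$ of $\theta_0$, the random functions $F_n$ and a deterministic function $F$ are twice continuously differentiable, and $\sup_V\|\nabla^2F_n-\nabla^2F\|=o_p(1)$.*

(iii) *$H:=\nabla^2F(\theta_0)$ is positive definite.*

(iv) *$Z_n:=-\sqrt n\,\nabla F_n(\theta_0)\Rightarrow Z$, where $Z$ has a density.*

*For a sufficiently small fixed $\rho>0$, put*
$$\Xi_n:=\sum_{\theta\in\operatorname{Loc}(F_n,S),\ \|\theta-\theta_0\|<\rho}\delta_{\sqrt n(\theta-\theta_0)} .$$
*Then $\Xi_n$ is finite with probability tending to one, and*
$$\operatorname{dist}\big(\Xi_n,\Xi_H(Z_n)\big)=o_p(1),\qquad \Xi_n\Rightarrow\Xi_H(Z). \tag{3.1}$$

**PROOF.** Let $\theta_0=0$. We first confine the stationary points to a ball of radius $O_p(n^{-1/2})$. We use the Whitney-type property that, for every $\eta>0$,
$$|\langle v,x\rangle|\le\eta\|v\|\,\|x\|\quad\text{for all }(x,v)\in\mathcal N(S)\text{ with }x\text{ near }0. \tag{3.2}$$
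If this failed, curve selection would give an analytic arc $(x(s),v(s))$ with $x(0)=0$ and $\|v(s)\|=1$ that violates it for $s>0$. But $\langle v(s),\dot x(s)\rangle=0$, and the directions of $x(s)$ and $\dot x(s)$ have the same limit. This is a contradiction.

Choose $0<\alpha<\beta$ and $\rho$ so that the eigenvalues of $\nabla^2F$ lie in $(\alpha,\beta)$ on $\bar B_\rho\subset V$, and (3.2) holds there with $\eta=\alpha/(2\beta)$. With probability tending to one, $\nabla^2F_n$ obeys the same eigenvalue bounds. Every stationary point $\theta\in B_\rho$ then satisfies
$$\alpha\|\theta\|^2\le\langle\nabla F_n(\theta)-\nabla F_n(0),\theta\rangle\le\eta\big(\|\nabla F_n(0)\|+\beta\|\theta\|\big)\|\theta\|+\|\nabla F_n(0)\|\,\|\theta\|.$$
Consequently
$$\sqrt n\,\|\theta\|\le3\|Z_n\|/\alpha. \tag{3.3}$$

By (iv), after enlarging the probability space we can find $Z_n'$ distributed as $Z$, with $Z_n-Z_n'=o_p(1)$. Fix $R\ge1$, put $t=n^{-1/2}$, and write
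$$n\big(F_n(th)-F_n(0)\big)=q_{Z_n'}(h)+r_n(h).$$
By (ii), $\nabla r_n$ and $\nabla^2r_n$ are $o_p(1)$ uniformly on $B_R$.

Let $E_{s,n}$ be the sets that Proposition 2.3 provides for $S_t$. Their volume bound is independent of $n$, and $Z$ has a density. Hence $\sup_nP(Z_n'\in E_{s,n})\to0$ as $s\downarrow0$. Letting first $n\to\infty$ and then $s\downarrow0$, we obtain
$$\operatorname{dist}\Big(\Xi_n|_{B_R},\ \big[\operatorname{Loc}(q_{Z_n'},S_t)\cap B_R\big]\Big)=o_p(1).$$

The law of $Z_n'$ is fixed and absolutely continuous. So by (2.7), on the event $\|Z_n'\|<\alpha R$, the second measure is within $o_p(1)$ of $\Xi_H(Z_n')$. By (3.3) and tightness we may let $R\to\infty$, which gives $\operatorname{dist}(\Xi_n,\Xi_H(Z_n'))=o_p(1)$. Since $\Xi_H$ is continuous almost everywhere, (3.1) follows. □

Assumptions (ii)–(iv) hold in the usual smooth likelihood models with nonsingular Fisher information. Only the part of $S$ near $\theta_0$ has to be semialgebraic. Shapiro's example shows that some such restriction is needed. Nonsmooth criteria and degenerate score distributions are not covered.

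In the correlation model of Example 2.1, at independence, (2.8) shows that the likelihood has exactly two local maxima near the origin with probability tending to one. After rescaling they converge jointly to $(Z_1,Z_2,Z_3)$ and $(0,Z_2,Z_3)$, where $Z\sim N(0,I_3)$. The likelihood ratio statistic for $S^+$ against the unrestricted model tends to zero when computed at the first. It tends to $\chi_1^2$ when computed at the second.

**COROLLARY 3.1.** *Under the assumptions of Theorem 3.1:*

(i) *Every consistent local M-estimator is $\sqrt n$-consistent. The number of local minimizers within distance $\rho$ of $\theta_0$ converges in distribution to the total mass of $\Xi_H(Z)$, which is almost surely bounded in terms of $d$ and the complexity of $S$.*

(ii) *If Condition* (C) *holds, any two consistent local M-estimators differ by $o_p(n^{-1/2})$. If it fails, this conclusion fails in some normal location model with known covariance.*

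(iii) *If $S$ is nearly convex at $\theta_0$, any two consistent local M-estimators are equal with probability tending to one.*

**PROOF.** Combine (3.1) and (3.3) with Propositions 2.3 and 2.6. For the converse in (ii), use the model $N(\theta,H^{-1})$ with $H$ from the proof of Proposition 2.6(i). Choose two local minimizers in the $\rho$-ball that are farthest apart. □

When $\theta_0$ is close to a singular point without being one, the limit in (3.1) may be approached slowly. For likelihood ratios, Mitchell, Allman and Rhodes (2019) proposed keeping the rescaled set and replacing only the score by a normal vector, without giving an error bound. We show that this approximation is uniformly accurate for counts of local minimizers.

**THEOREM 3.2.** *Let $F_n(\theta)=n^{-1}\sum_{i=1}^n\ell(X_i,\theta)$ with i.i.d. $X_i$, and let $1\le R\le\sqrt n/\kappa$ for a constant $\kappa>0$. Suppose that:*

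(i) *$S$ is closed, and $S$ and $A_1,\dots,A_l\subset B_R$ are semialgebraic of complexity at most $b$, with $l\le b$.*

(ii) *For $\|\theta-\theta_0\|<1/\kappa$, the function $\ell(x,\cdot)$ is twice continuously differentiable and*
$$\|\nabla^2\ell(x,\theta)-\nabla^2\ell(x,\theta_0)\|\le L(x)\|\theta-\theta_0\|.$$

(iii) *$\Sigma:=\operatorname{Cov}\nabla\ell(X_1,\theta_0)$ is nonsingular, and $\|\Sigma^{-1}\|$, $\mathbb E\|\nabla\ell(X_1,\theta_0)\|^3$, $\mathbb E\|\nabla^2\ell(X_1,\theta_0)\|^2$ and $\mathbb EL(X_1)$ are at most $\kappa$.*

*Put $H=\mathbb E\nabla^2\ell(X_1,\theta_0)$, and let $Z^*\sim N(-\sqrt n\,\mathbb E\nabla\ell(X_1,\theta_0),\Sigma)$. Define*
$$Y_i:=\#\Big(A_i\cap\sqrt n\,\big(\operatorname{Loc}(F_n,S)-\theta_0\big)\Big),\qquad Y_i^*:=\#\Big(A_i\cap\operatorname{Loc}\big(q_{Z^*},\sqrt n(S-\theta_0)\big)\Big).$$
*Then the total variation distance between the laws of $(Y_1,\dots,Y_l)$ and $(Y_1^*,\dots,Y_l^*)$ is at most $cR^3n^{-1/2}$, where $c$ depends only on $d$, $b$ and $\kappa$.*

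**PROOF.** We use the following Berry–Esseen theorem [Bhattacharya and Ranga Rao (1976), Sweeting (1977)]. Let $P_n$ be the law of a normalized sum of $n$ i.i.d. centered vectors with identity covariance and third absolute moment $\beta_3$. Let $\Phi$ be the standard normal law. For every Borel set $A$,
$$|P_n(A)-\Phi(A)|\le c_d\Big(\beta_3n^{-1/2}+\sup_y\Phi\big((\partial A)^\eta+y\big)\Big),\qquad\eta=c_d\beta_3n^{-1/2},$$
where $(\partial A)^\eta$ is the $\eta$-neighborhood of the boundary.

Complexity is invariant under invertible affine maps. So with $Z_n=-\sqrt n\,\nabla F_n(\theta_0)$, fact (S2) gives
$$|P(Z_n\in A)-P(Z^*\in A)|\le cn^{-1/2} \tag{3.4}$$
for all semialgebraic $A$ of bounded complexity.

We may assume $n\ge2$. Write
$$n\big(F_n(\theta_0+h/\sqrt n)-F_n(\theta_0)\big)=q_{Z_n}(h)+r_n(h).$$
The remainder is not independent of $Z_n$, so we split the indices into two nearly equal parts $I_1,I_2$. Put
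$$\varepsilon_j:=R\,\Big\|\frac1n\sum_{i\in I_j}\big(\nabla^2\ell(X_i,\theta_0)-H\big)\Big\|+\frac{R^2}{n^{3/2}}\sum_{i\in I_j}L(X_i),\qquad s_j:=2\varepsilon_j+n^{-1/2}.$$
Then $\mathbb Es_j\le cR^2n^{-1/2}$. Since $\nabla r_n(0)=0$, both $\|\nabla r_n\|$ and $\|\nabla^2r_n\|$ are bounded on $B_R$ by $\varepsilon_1+\varepsilon_2<\max(s_1,s_2)$.

Apply Proposition 2.3 to $\sqrt n(S-\theta_0)$. Unless $Z_n\in E_{s_1}\cup E_{s_2}$, the counts $Y_i$ equal the corresponding counts for $q_{Z_n}$.

Condition on the observations in $I_j$. Then $s_j$ is fixed, and $Z_n$ is a constant plus a normalized sum over the other half of the sample. Apply (3.4) to that half. The approximating normal density has covariance bounded above and below, so its suprema over the unit lattice cubes have a bounded sum. Proposition 2.3(i) therefore gives
$$P\big(Z_n\in E_{s_j}\mid X_i,\ i\in I_j\big)\le cRs_j+cn^{-1/2}.$$
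Taking expectations, we get $P(Z_n\in E_{s_1}\cup E_{s_2})\le cR^3n^{-1/2}$.

Finally, the vector of counts for $q_z$ takes a bounded number of values as $z$ varies, each on a semialgebraic set of bounded complexity. By (3.4), replacing $Z_n$ with $Z^*$ changes its law by at most $cn^{-1/2}$ in total variation. □

The order $n^{-1/2}$ cannot be improved. To see this, take $S=\mathbb R$, $A_1=\{0\}$ and the mean of an even number of random signs.

The theorem does not require $H$ to be nonsingular or $\theta_0$ to be an unconstrained minimizer of the expected criterion, so it also applies to misspecified models. Its bound is uniform over all true values for which (ii) and (iii) hold with the same $\kappa$, however close they are to the singularities of $S$.
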